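\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\title[Memory capacity of ReLU networks]{Frozen activations of ReLU networks\\ and a sharp estimate of their memory capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand\RR{\mathbb{R}}
\newcommand\ReLU{\mathtt{ReLU}}
\newcommand\rmap{\boldsymbol{\Phi}}
\newcommand\bR{\boldsymbol{R}}
\newcommand\bC{\boldsymbol{C}}
\newcommand\bJ{\boldsymbol{J}}
\newcommand\labels{\mathcal{Y}}
\newcommand\spl{\mathcal{S}}
\newcommand\capa{\mathtt{cap}}
\newcommand\dd{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{abstract}
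A fully-connected ReLU network with $P$ parameters and $H$ hidden neurons has at most $D=P-H$ degrees of freedom, because each hidden neuron can be rescaled. How many of them can be used to fit real labels on a given sample was known, at best, up to constant factors. We determine this number for every sample of $N$ points in general position in $\RR^d$. For scalar outputs, any depth and hidden widths at least two, the set of attainable label vectors has dimension exactly $\min(N,D)$. For $k$ outputs and at least two hidden layers, of width at least $4k+5$, \emph{all} labels are attainable when $N\le D/k-18H-d$, while almost none are when $N>D/k$. It follows that the least number of hidden neurons needed to fit arbitrary scalar labels is $2\sqrt N-d$ if $d\le\sqrt N$, and $N/d$ otherwise, up to an additive constant. The proofs rest on the path embedding of Stock and Gribonval, which makes the output linear once activations are frozen. In particular, it lets us realize an activation pattern with one network and compute its rank with another.
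\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The number of examples that a neural network can memorize has been studied since Cover \cite{cover} and Baum \cite{baum}. For real labels there is a natural guess: one label per degree of freedom. For networks with the Rectified Linear Unit (ReLU) the guess is not obviously right. These networks are piecewise linear, and the sample is fixed before the network is chosen, so its geometry restricts the ways in which neurons can be active on it. The known constructions all spend several parameters per label. In this paper we show that the guess is exact for the dimension of the set of attainable scalar labels. For deep networks, we show that it is correct up to a constant per neuron when all labels must be attained.

We first review what is known on memory capacity, then on the rank of the Jacobian of a ReLU network, and finally we list the tools that we take from earlier work.

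\subsection*{Around Memory Capacity}

Bubeck \emph{et al.}~\cite{bubeck}, extending Baum's construction, fit arbitrary real labels on $N$ points in general position in $\RR^d$ with $4\lceil N/d\rceil$ ReLU neurons in one hidden layer. Yun, Sra and Jadbabaie \cite{yun} fit labels in $\RR^k$ on $N$ distinct points with two hidden layers of widths $n_1,n_2$, provided that $N\le4\lfloor n_1/4\rfloor\lfloor n_2/(4k)\rfloor$. They also treat deeper networks up to constant factors. Related bounds appear in approximation theory \cite{shen,daubechies}. These constructions use about four weights per label or more, and the deep ones gain nothing from the input dimension.

For activations that are analytic and not polynomial near some point, Madden and Thrampoulidis \cite{maddenT} determine the capacity of shallow networks up to a factor of about two. Madden \cite{madden} determines the order of the number of neurons needed by deep ones. Their assumption excludes the ReLU. Memorizing \emph{discrete} labels on well-separated points \cite{vershynin,vardi,yang} is a different problem, in which one real weight can store many labels.

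\subsection*{Ranks and Dimensions}

Let $D$ be the number of parameters minus the number of hidden neurons. The Jacobian of the outputs on a sample has rank at most $D$ \cite{glmw}. Grigsby, Lindsey and Rolnick \cite{glr} show that this value is reached when no layer is narrower than the input. Grillo and Mont\'ufar \cite{grillo} show it whenever the input and hidden widths are at least two. In both works the sample may be chosen to suit the network.

For a prescribed or random sample, the question is usually phrased as the invertibility of the neural tangent kernel. An overparameterization by logarithmic factors is known to suffice for shallow networks \cite{montanari,karhadkar} and for certain deep networks with smooth activations \cite{bombari}. The results that we know for deep ReLU networks require a layer whose width is at least of the order of $N$ \cite{nguyen,karhadkar}.

\subsection*{Borrowed Tools}

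Our starting point is the embedding $\rmap(\theta)$ of Stock and Gribonval \cite{sg}. It is invariant under rescalings, and the output of the network is a linear function of $\rmap(\theta)$ whose coefficients depend only on the input and on which paths are active. They use this to study identifiability, through the span of the activation vectors. They also isolate the role of \emph{negative twins}, which are pairs of neurons with opposite pre-activations. Such pairs are an obstacle to identifiability, and they are a building block here.

The resulting factorization of the Jacobian on a finite sample, and the fact that its rank is almost everywhere determined by the activation pattern, are due to Bona-Pellissier, Malgouyres and Bachoc \cite{bona22,bona24}; see also \cite{alexandr,finkel}. Routing all paths through a fixed skeleton is an idea of Meng \emph{et al.}~\cite{meng}. Sorting the sample along a line and sweeping consecutive blocks in alternating directions comes from \cite{huang,yun}. Neurons that carry the input and accumulate the output are used in \cite{daubechies}. The passage from a surjective Jacobian to arbitrary labels appears in \cite{maddenT}, where it costs a duplication of the network.

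\medskip

Section~\ref{sec:general} sets notations and states the results. Section~\ref{sec:layouts} describes the one-dimensional geometry shared by our two constructions. Section~\ref{sec:dimension} computes the dimension of the set of attainable labels, and Section~\ref{sec:all} deals with arbitrary labels.

\section{General setting and main results}\label{sec:general}

\subsection{Architectures and realizations}

An architecture is a list of widths $(n_0,\dots,n_L)$ with $L\ge2$, $n_0=d$ and $n_L=k$. A parameter $\theta$ collects matrices $W_\ell\in\RR^{n_\ell\times n_{\ell-1}}$ and biases $b_\ell\in\RR^{n_\ell}$. Starting from $y_0=x$, the pre-activations and post-activations are $z_\ell=W_\ell y_{\ell-1}+b_\ell$ and $y_\ell=\ReLU(z_\ell)$, where $\ReLU(s)=\max(s,0)$ acts entrywise. The realization is $\bR_\theta(x)=z_L$. We write
\begin{equation}\label{eq:counts}
P=\sum_{\ell=1}^Ln_\ell(n_{\ell-1}+1),\qquad H=\sum_{\ell=1}^{L-1}n_\ell,\qquad D=P-H=\sum_{\ell=1}^Ln_{\ell-1}n_\ell+k .
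\end{equation}

\subsection{Samples and attainable labels}

A \emph{sample} is a set $X\subset\RR^d$ of $N$ points. It is \emph{in general position} if each of its subsets of size at most $d+1$ is affinely independent. This holds almost surely for independent draws from a density. A sample in general position can be extended to one of any larger size.

\begin{definition}
The set of \emph{attainable labels} on $X$ is
\[
\labels(X)=\{\bR_\theta(X):\theta\in\RR^P\}\subseteq\RR^{k\times N},\qquad\text{where }\bR_\theta(X)=(\bR_\theta(x))_{x\in X}.
\]
The \emph{memory capacity} $\capa$ of the architecture is the largest $N$ such that $\labels(X)=\RR^{k\times N}$ for every sample $X$ of size $N$ in general position.
\end{definition}

The set $\labels(X)$ is semialgebraic, so it has a well-defined dimension. We say that $\theta$ is \emph{regular} if no hidden pre-activation vanishes on $X$. Near a regular parameter the map $\theta\mapsto\bR_\theta(X)$ is polynomial. We denote its Jacobian by $\bJ_\theta$, and we have $\dim\labels(X)\ge\rank\bJ_\theta$.

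\subsection{Freezing the activations}

A \emph{pattern} is a family $A=(a_\nu)$ of functions $a_\nu:X\to\{0,1\}$, one for each hidden neuron $\nu$. The pattern of $\theta$ is given by $a_\nu(x)=1$ if, and only if, $z_\nu(x)>0$.

\begin{fact}\label{fact:ties}
Given any $\theta$, add $\tau^{L-\ell}$ to all biases of each hidden layer $\ell$. For small $\tau>0$ the result is regular, and its pattern has $a_\nu(x)=1$ exactly when $z_\nu(x)\ge0$ for the original $\theta$. In particular, regular parameters are dense.
\end{fact}

Indeed the ReLU is Lipschitz, so by induction the pre-activations of layer $\ell$ change by $\tau^{L-\ell}+O(\tau^{L-\ell+1})$.

Given \emph{any} pattern $A$ and \emph{any} parameter $\theta$, the \emph{frozen network} $\bR^A_\theta$ is obtained on $X$ by replacing each $\ReLU(z_\nu)$ with $a_\nu(x)z_\nu$. It agrees with $\bR_\theta$ when $A$ is the pattern of $\theta$.

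Following \cite{sg}, a path $\pi$ is a sequence of neurons in consecutive layers that ends at an output neuron. Its value $\Phi_\pi(\theta)$ is the product of its weights, multiplied by the bias of its first neuron unless this neuron is an input. The embedding is $\rmap(\theta)=(\Phi_\pi(\theta))_\pi$. Let $x_\pi$ be the input coordinate at which $\pi$ starts, or $1$ if it does not start at an input. Expanding the frozen network gives, for each output $\eta$,
\begin{equation}\label{eq:frozen}
\bR^A_\theta(x)_\eta=\sum_{\pi\text{ ending at }\eta}\ \Big(\prod_{\nu\in\pi\text{ hidden}}a_\nu(x)\Big)x_\pi\,\Phi_\pi(\theta).
\end{equation}
Thus $\bR^A_\theta(X)=\bC_A\rmap(\theta)$, with a matrix $\bC_A$ that does not depend on $\theta$. The next lemma is essentially known \cite{bona22,bona24,glmw}, and is proved in Appendix~\ref{app:decouple} for completeness.

\begin{lemma}\label{lem:decouple}
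Consider any architecture and any sample.
\begin{enumerate}[a)]
\item We have $\dim\labels(X)\le\min(kN,D)$.
\item Let $\theta_0$ be regular with pattern $A$, and let $\theta_*$ be an arbitrary parameter. Then there is a regular $\theta$ with $\rank\bJ_\theta\ge\rank\big(\bC_A\,\dd\rmap(\theta_*)\big)$.
\end{enumerate}
\end{lemma}

The point of b) is that the pattern of $\theta_*$ need not be $A$.

\subsection{The dimension of the set of attainable labels}

Our first result is that the bound of Lemma~\ref{lem:decouple} is an equality for scalar outputs.

\begin{theorem}\label{th:dim}
Consider an architecture of any depth with $k=1$ and all hidden widths at least two. For every sample $X$ of $N$ points in general position,
\[
\dim\labels(X)=\max_{\theta\text{ regular}}\rank\bJ_\theta=\min(N,D).
\]
In particular, the following are equivalent:
\begin{enumerate}[a)]
\item $N\le D$;
\item the attainable labels form a set of positive Lebesgue measure;
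\item the tangent kernel $\bJ_\theta\bJ_\theta^\top$ is invertible for some regular $\theta$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:dimension}.

\begin{remark}
Neither assumption can simply be dropped. On a collinear sample the network acts as if $d=1$. The architecture $(1,1,1,1,1)$ has $D=5$, but each of its realizations is affine on an interval and constant on either side of it, which leaves four degrees of freedom.
\end{remark}

\subsection{Arbitrary labels}

Full dimension does not imply that all labels are attainable.

\begin{example}\label{ex:gap}
The architecture $(1,n,1)$ has $D=2n+1$. Its realizations have at most $n$ breakpoints, so they cannot fit labels of alternating signs on more than $n+2$ points.
\end{example}

Our second result shows that for deep networks the loss is at most a constant per neuron.

\begin{theorem}\label{th:all}
Assume that $L\ge3$ and that $n_\ell\ge4k+5$ for $2\le\ell\le L-1$. Set $m_1=n_1-1$ and $q=\lfloor m_1/k\rfloor$. For $2\le\ell\le L-1$ set $r_\ell=\lfloor(n_\ell-4k-5)/k\rfloor$ and $m_\ell=kr_\ell$. If $X$ is in general position and
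\begin{equation}\label{eq:Nstar}
N\le N_*:=(d+1)q+\sum_{\ell=2}^{L-1}m_{\ell-1}r_\ell ,
\end{equation}
then $\labels(X)=\RR^{k\times N}$.
\end{theorem}

The proof is in Section~\ref{sec:all}. The two corollaries below follow by counting, see Appendix~\ref{app:count}.

\begin{corollary}[Memory capacity]\label{cor:cap}
Every architecture as in Theorem~\ref{th:all} satisfies
\[
\frac Dk-18H-d\ \le\ \capa\ \le\ \frac Dk .
\]
If all its hidden widths are at least $w$, then $(1-38k/w)P\le k\cdot\capa\le P$.
\end{corollary}

Wide ReLU networks with at least two hidden layers therefore store $1-o(1)$ real numbers per parameter. This holds uniformly in the depth, the input dimension and the ratios between widths.

\begin{corollary}[Number of neurons]\label{cor:neurons}
Let $X\subset\RR^d$ be a sample of $N$ points in general position. Let $H_{\min}$ be the least number of hidden neurons of an architecture, of any depth, for which $\labels(X)=\RR^{k\times N}$. Then
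\[
h-2k\le H_{\min}\le h+6k+5,\qquad\text{where }\ h=\begin{cases}2\sqrt{kN}-d,&\text{if }d\le\sqrt{kN},\\ kN/d,&\text{if }d\ge\sqrt{kN}.\end{cases}
\]
The upper bound is achieved with two hidden layers.
\end{corollary}

\begin{example}
Take $N=60000$, $d=784$ and $k=1$. At least $75$ hidden neurons are needed at any depth. By Theorem~\ref{th:all}, the architecture $(784,78,9,1)$, which has $87$, fits all labels. The construction of \cite{bubeck} uses $308$.
\end{example}

\subsection{A glimpse at the two constructions}

Lemma~\ref{lem:decouple} splits the proof of Theorem~\ref{th:dim} into two independent tasks. We first build a network $\theta_0$ out of sawtooth functions, and keep only its pattern. Its weights depend on the spacing of the sample, and we never compute its Jacobian. We then evaluate the frozen network at a parameter $\theta_*$ whose weight matrices have rank one. Each layer contains a pair of negative twins, at least one of which is active at each sample point. Paths through these pairs behave like skip connections. As a result, the derivative with respect to a weight essentially reduces to the product of the activations at its two ends, and the rank becomes a combinatorial quantity.

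For Theorem~\ref{th:all} we look for a regular parameter whose output \emph{vanishes} on the sample and whose Jacobian is onto. Since $\labels(X)$ is a cone, this is enough. Subtracting two copies of a network would make the output vanish, at a cost of a factor of up to four in the number of weights. We use telescoping sums instead, in which each neuron cancels part of its predecessor and also has its own group of sample points.

\subsection{Discussion}

\subsubsection*{What is exact and what is not.}
Theorem~\ref{th:dim} is exact, but concerns scalar outputs. For arbitrary labels we obtain the sharp leading term, and the exact value of $\capa$ within the window of Corollary~\ref{cor:cap} remains undetermined. Theorem~\ref{th:all} needs a second hidden layer, although nine neurons are enough when $k=1$. We do not know the sharp constant for arbitrary labels with a single hidden layer on worst-case samples in general position.

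\subsubsection*{Samples that are not in general position.}
Any sample projects injectively on a line, and distinct points of a line are in general position. Our lower bounds thus hold for \emph{every} sample once $d$ is replaced by $1$, including in the formula for $D$. Collinear samples show that they are then just as sharp. In the setting of \cite{yun}, this raises the leading term $n_1n_2/(4k)$ to the optimal $n_1n_2/k$.

\subsubsection*{Conditioning.}
Our parameters are adapted to the sample. Unlike \cite{montanari,bombari,nguyen}, we give no bound on the smallest eigenvalue of the tangent kernel, and we say nothing about random initialization.

\section{Layouts and sawtooth functions}\label{sec:layouts}

Fix a non-constant affine function $t:\RR^d\to\RR$ that is positive and injective on $X$, and a number $T>\max_Xt$. We say that $x$ lies in an interval when $t(x)$ does.

\begin{definition}
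Given integers $m_1,\dots,m_{L-1}\ge0$, a \emph{layout} is a family of \emph{nodes}
\[
\kappa_{\ell,0}<\kappa_{\ell,1}<\dots<\kappa_{\ell,m_\ell+1}=T,\qquad1\le\ell\le L-1,
\]
with $\kappa_{1,0}=0$ and $\kappa_{\ell+1,0}\ge\kappa_{\ell,m_\ell}$. Its \emph{zones} are the intervals $Z_\ell=(\kappa_{\ell,0},T)$, and its \emph{slabs} are the intervals $I_{\ell,j}=(\kappa_{\ell,j},\kappa_{\ell,j+1})$, $0\le j\le m_\ell$. The \emph{direction} of $I_{\ell,j}$ is rightward if $m_\ell-j$ is even, and leftward otherwise. We denote by $\spl_\ell$ the space of continuous functions on the closure of $Z_\ell$ that are affine on each slab $I_{\ell,j}$.
\end{definition}

Each zone is contained in the last slab of the previous one, and this last slab is directed rightward. A basis of $\spl_\ell$ is formed by $1$, $t$ and the functions $\ReLU(t-\kappa_{\ell,j})$, $1\le j\le m_\ell$.

We specify layouts by the number of sample points in each of their intervals. Any such prescription with the right total can be met: sort $X$ by $t$ and put the nodes in the appropriate gaps, several in the same gap if needed. The spacing of the sample plays no role.

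\begin{lemma}\label{lem:saw}
Pick a point $s_j\in I_{\ell,j}$ for each $0\le j\le m_\ell$.
\begin{enumerate}[a)]
\item Any values at these points are taken by some $u\in\spl_\ell$.
\item There is $u\in\spl_\ell$ that vanishes at every $s_j$ and is strictly increasing along the direction of each slab. We call it a \emph{sawtooth} with zeros $(s_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A function of $\spl_\ell$ is freely specified by its values at the nodes, and $u(s_j)=\alpha_ju(\kappa_{\ell,j})+(1-\alpha_j)u(\kappa_{\ell,j+1})$ with $0<\alpha_j<1$. Set $u(T)=1$ and solve for the other node values from right to left. This proves a). If the prescribed values are all zero, the node values are nonzero and alternate in sign, which proves b).
\end{proof}

\section{Analyzing the dimension}\label{sec:dimension}

In this section $k=1$ and $m_\ell=n_\ell-1$, so that $m_\ell\ge1$ for hidden layers and $m_L=0$. The neurons of layer $\ell$ are written $(\ell,i)$ with $0\le i\le m_\ell$. Until the last subsection, $X$ is in general position and has exactly $D$ points. By \eqref{eq:counts},
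\begin{equation}\label{eq:Dm}
D=(L-1)+\sum_{\ell=1}^{L-1}m_\ell(m_{\ell+1}+2)+(d-1)m_1+(d+1).
\end{equation}

\subsection{A pattern that every sample admits}

We take a layout with $Z_{\ell+1}=I_{\ell,m_\ell}$, and also set $Z_L=I_{L-1,m_{L-1}}$. Each slab $I_{\ell,j}$ with $j<m_\ell$ is further divided by $m_{\ell+1}$ \emph{cuts} into $m_{\ell+1}+1$ open \emph{cells}. Cuts and cells are numbered from left to right. The sample is distributed as follows:
\begin{itemize}
\item for each $1\le\ell\le L-1$, one point $p_\ell$ lies exactly at the node $\kappa_{\ell,1}$;
\item in each slab $I_{\ell,j}$ with $j<m_\ell$, the first cell contains $d+1$ points if $\ell=1$ and two points if $\ell\ge2$, and every other cell contains one point;
\item $Z_L$ contains $d+1$ points.
\end{itemize}
By \eqref{eq:Dm} this accounts for all of $X$. Let $X'=X\setminus\{p_1,\dots,p_{L-1}\}$, and let $\delta_p\in\RR^X$ be the indicator of a point $p$.

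\begin{lemma}\label{lem:pattern}
There is a regular parameter whose pattern satisfies the following, for each hidden layer $\ell$ and each $1\le i\le m_\ell$.
\begin{enumerate}[a)]
\item On $X$, we have $a_{\ell,0}+a_{\ell,1}=1+\delta_{p_\ell}$.
\item On $X\cap Z_\ell$, the function $a_{\ell,i}$ is the indicator of $\{t\ge\kappa_{\ell,i}\}$.
\item If $\ell\ge2$ and $j<m_{\ell-1}$, then on $X\cap I_{\ell-1,j}$ the function $a_{\ell,i}$ is the indicator of one of the two sides of the $i$-th cut.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:ties}, it is enough to obtain these properties with $a_{\ell,i}$ defined as the indicator of $\{z_{\ell,i}\ge0\}$. We build the layers in order, so that all pre-activations are functions of $t$ and:
\begin{enumerate}[i)]
\item for $i\ge1$, the function $z_{\ell,i}$ is a positive multiple of $t-\kappa_{\ell,i}$ on $Z_\ell$;
\item $z_{\ell,1}$ is injective on $X$, and $z_{\ell,0}=-z_{\ell,1}$.
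\end{enumerate}
Property i) gives b). Together, i) and ii) show that $p_\ell$ is the only zero of $z_{\ell,1}$ in $X$, which gives a).

In the first layer take $z_{1,i}=t-\kappa_{1,i}$ for $i\ge1$ and $z_{1,0}=-z_{1,1}$.

Suppose that layer $\ell\le L-2$ is built. Since $y_{\ell,1}-y_{\ell,0}=z_{\ell,1}$, property i) shows that the affine combinations of the $y_{\ell,i}$ restrict on $Z_\ell$ to exactly the space $\spl_\ell$. For $i\ge1$, let $z_{\ell+1,i}$ be such a combination that restricts to a sawtooth. We choose its zeros to be the $i$-th cut in each slab $I_{\ell,j}$ with $j<m_\ell$, and $\kappa_{\ell+1,i}$ in the last slab. This gives i) and c) for layer $\ell+1$.

By ii), the vector $y_\ell$ is injective on $X$. The weight vectors for which $z_{\ell+1,1}$ is not injective on $X$ therefore lie in finitely many hyperplanes. Perturb the weights of this neuron slightly to avoid them, and adjust its bias so that it still vanishes at $p_{\ell+1}$. It remains affine and increasing on $Z_{\ell+1}$, so i) is preserved. Its signs at the sample points of the other slabs $I_{\ell,j}$ do not change, so c) is preserved. Finally set $z_{\ell+1,0}=-z_{\ell+1,1}$.
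\end{proof}

Apart from a), the lemma says nothing about layer $\ell$ outside $Z_{\ell-1}$, and we will not need more.

\subsection{The frozen network at a rank-one parameter}

Let $A$ be the pattern of Lemma~\ref{lem:pattern} and write $\bar a=1-a$. Choose a linear map $x\mapsto x'\in\RR^{d-1}$ whose coordinates, together with $1$ and $t$, form a basis of the affine functions on $\RR^d$. We consider the functions on $X'$ of the form
\begin{equation}\label{eq:F}
F=\beta+ct+\langle v,x'\rangle+\sum_{\ell=1}^{L-1}\sum_{j=1}^{m_\ell}\bar a_{\ell,j}F_{\ell,j},
\end{equation}
where
\begin{equation}\label{eq:Flj}
F_{\ell,j}=\beta_{\ell,j}+t\Big(c_{\ell,j}+\sum_{i=1}^{m_{\ell+1}}c_{\ell,j,i}\,\bar a_{\ell+1,i}\Big)+\langle v_{\ell,j},x'\rangle,
\qquad v_{\ell,j}=0\ \text{ for }\ell\ge2 .
\end{equation}
The vectors $v,v_{1,j}\in\RR^{d-1}$ and all the scalars are free. By \eqref{eq:Dm}, there are exactly $D-(L-1)=|X'|$ free real coefficients.

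\begin{lemma}\label{lem:injective}
Every function on $X'$ has the form \eqref{eq:F}.
\end{lemma}

\begin{proof}
By the count of coefficients, it suffices to show that they all vanish when $F=0$ on $X'$. Lemma~\ref{lem:pattern}-b) gives $\bar a_{\ell,j}=0$ on $Z_{\ell+1}$ for all $j\ge1$. On $Z_L$ we thus have $F=\beta+ct+\langle v,x'\rangle$. This zone contains $d+1$ affinely independent points, so $\beta$, $c$ and $v$ vanish.

We now treat the pairs $(\ell,j)$ in decreasing lexicographic order. Assume that the coefficients of $F_{\ell',j'}$ vanish for all $(\ell',j')>(\ell,j)$, and consider the slab $I_{\ell,j-1}$. On it, $\bar a_{\ell,j}=1$, while $\bar a_{\ell',j'}=0$ for all $(\ell',j')<(\ell,j)$ with $j'\ge1$. Hence $F_{\ell,j}=F=0$ at the sample points of this slab.

By Lemma~\ref{lem:pattern}-c), the bracket in \eqref{eq:Flj} is constant on each cell of the slab. On the first cell, $F_{\ell,j}$ is then an affine function of $t$ with two zeros if $\ell\ge2$, and an affine function of $x$ with $d+1$ affinely independent zeros if $\ell=1$. So $\beta_{\ell,j}=0$ and $v_{\ell,j}=0$. Since $t>0$ and no cell is empty, the bracket vanishes on every cell. Across the $i$-th cut, $\bar a_{\ell+1,i}$ changes and the other terms of the bracket do not. Therefore $c_{\ell,j,i}=0$ for all $i$, and then $c_{\ell,j}=0$.
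\end{proof}

\begin{lemma}\label{lem:rankone}
There is a parameter $\theta_*$ such that $\bC_A\,\dd\rmap(\theta_*)$ has rank $D$.
\end{lemma}

\begin{proof}
Given $\epsilon>0$, set $\omega_0=\omega_1=1$ and $\omega_i=\epsilon$ for $i\ge2$. Define $\theta_\epsilon$ as follows. Every neuron of the first layer has pre-activation $t$. Every neuron of a layer $\ell\ge2$, including the output, has pre-activation $\sum_j\omega_jy_{\ell-1,j}$.

Put $\sigma_\ell=\sum_i\omega_ia_{\ell,i}$. Write $\sigma_{<\ell}$ and $\sigma_{>\ell}$ for the products of the $\sigma_r$ over the hidden layers $r<\ell$ and $r>\ell$. In the frozen network $\bR^A_{\theta_\epsilon}$, neuron $(\ell,j)$ has post-activation $t\,\sigma_{<\ell}\,a_{\ell,j}$. The derivative of the output with respect to a hidden pre-activation $z_{\ell,i}$ is $\omega_i\,a_{\ell,i}\,\sigma_{>\ell}$.

The matrix $\bC_A\,\dd\rmap(\theta_\epsilon)$ is the Jacobian of the frozen network. Divide by $\omega_i$ its columns for the bias and the incoming weights of each hidden neuron $(\ell,i)$. The columns become the following functions on $X$:
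\[
\begin{array}{ll}
\text{bias of }(\ell,i): & a_{\ell,i}\,\sigma_{>\ell},\\[2pt]
\text{weight from input }\mu\text{ to }(1,i): & x_\mu\,a_{1,i}\,\sigma_{>1},\\[2pt]
\text{weight from }(\ell,j)\text{ to a hidden neuron }(\ell+1,i): & t\,\sigma_{<\ell}\,a_{\ell,j}\,a_{\ell+1,i}\,\sigma_{>\ell+1},\\[2pt]
\text{weight from }(L-1,j)\text{ to the output}: & t\,\sigma_{<L-1}\,a_{L-1,j},\\[2pt]
\text{output bias}: & 1.
\end{array}
\]
These are polynomial in $\epsilon$. Let $\mathcal T$ be their span at $\epsilon=0$. If $\mathcal T=\RR^X$, then they span $\RR^X$ for small $\epsilon>0$ too, and we can take $\theta_*=\theta_\epsilon$.

At $\epsilon=0$ we have $\sigma_\ell=1+\delta_{p_\ell}$ by Lemma~\ref{lem:pattern}-a). The bias columns of $(\ell,0)$ and $(\ell,1)$ add up to
\[
\sigma_\ell\,\sigma_{>\ell}=1+\sum_{r\ge\ell}\delta_{p_r}.
\]
As $1\in\mathcal T$, it follows that every $\delta_{p_\ell}$ belongs to $\mathcal T$. It remains to see that $\mathcal T$ restricts onto $\RR^{X'}$.

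On $X'$ we have $\sigma_\ell=a_{\ell,0}+a_{\ell,1}=1$. The restriction of $\mathcal T$ thus contains $1$, $a_{\ell,i}$, $x_\mu a_{1,i}$, $t\,a_{\ell,j}a_{\ell+1,i}$ and $t\,a_{L-1,j}$. Summing over $i\in\{0,1\}$ shows that it also contains $x_\mu$ and every $t\,a_{\ell,j}$. It therefore contains all functions \eqref{eq:F}, and Lemma~\ref{lem:injective} concludes the proof.
\end{proof}

\begin{remark}
For a shallow network with a single pair of negative twins, Stock and Gribonval \cite{sg} show that the activation space misses exactly one dimension, due to the relation $a_{1,0}+a_{1,1}=1$. The point $p_\ell$, at which both twins of layer $\ell$ are active, breaks this relation and provides one more dimension per layer.
\end{remark}

\subsection{Proof of Theorem~\ref{th:dim}}

By Lemma~\ref{lem:decouple}-a), we only need a regular $\theta$ with $\rank\bJ_\theta\ge\min(N,D)$. For $N=D$, combine Lemmas~\ref{lem:pattern} and~\ref{lem:rankone} with Lemma~\ref{lem:decouple}-b).

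For $N<D$, extend $X$ to $D$ points in general position. The $D$ rows of the Jacobian obtained for the larger sample are independent, hence so are those indexed by $X$.

For $N>D$, apply the result to $D$ of the points. Regularity and rank $D$ on these points persist on an open set of parameters. By Fact~\ref{fact:ties}, this set contains a parameter that is regular for all of $X$.

The equivalences follow, since a semialgebraic subset of $\RR^N$ has positive measure exactly when it has dimension $N$. \qed

\section{Fitting arbitrary labels}\label{sec:all}

We now use the integers $q$, $r_\ell$ and $m_\ell$ of Theorem~\ref{th:all}. After extending the sample, we may assume that $N=N_*$. We construct a regular $\theta_0$ such that $\bR_{\theta_0}(X)=0$ and $\bJ_{\theta_0}$ is onto.

\subsection{Distributing the sample among the layers}

We choose a layout with no sample point at a node, and a partition $X=X_1\cup\dots\cup X_{L-1}$, such that:
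\begin{itemize}
\item $X_1$ consists of \emph{clusters} $K_1,\dots,K_q$ of $d+1$ points each, with $K_c$ in the slab $I_{1,kc}$;
\item for $\ell\ge2$, the set $X_\ell$ consists of $r_\ell$ points in each slab $I_{\ell-1,j}$ with $j<m_{\ell-1}$;
\item along the direction of its slab, each cluster comes before all other sample points;
\item for $\ell\ge2$, the sets $X_1,\dots,X_\ell$ lie to the left of $Z_\ell$.
\end{itemize}
This is possible by \eqref{eq:Nstar}. The sets $X_{\ell+1},\dots,X_{L-1}$ lie in $Z_\ell$. For $\ell\ge2$ and $1\le i\le r_\ell$, let $X_{\ell,i}$ consist of the $i$-th point of $X_\ell$ in each slab, counted along the direction of that slab. The labels on $X_\ell$ will be controlled by the incoming weights and biases of layer $\ell$.

\subsection{A network that vanishes on the sample}

All pre-activations of $\theta_0$ will be functions of $t$. Each hidden layer $\ell$ will contain:
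\begin{itemize}
\item a \emph{carrier}, whose pre-activation equals $t$ on $(0,T)$;
\item $m_\ell$ \emph{knot neurons}, the $j$-th of which has a pre-activation equal to a positive multiple of $t-\kappa_{\ell,j}$ on $Z_\ell$.
\end{itemize}
Every $u\in\spl_\ell$ then agrees on $Z_\ell$ with a unique affine combination of the post-activations of these neurons, which we denote by $[u]$. The map $u\mapsto[u]$ is linear. The weight of the $j$-th knot neuron in $[u]$ is nonzero exactly when the slope of $u$ changes at $\kappa_{\ell,j}$.

The first layer has the pre-activations $t$ and $t-\kappa_{1,j}$, $1\le j\le m_1$. For $\ell=2,\dots,L-1$ we build layer $\ell$ together with $k$ affine combinations $G_{\ell,1},\dots,G_{\ell,k}$ of its post-activations. The outputs of the network will be the $G_{L-1,\eta}$. We set $G_{1,\eta}=0$ and $\gamma_1=0$. Layer $\ell$ depends on two constants: first $\lambda$ is chosen large, and then $\Lambda$ is chosen large. It contains the following neurons.

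\medskip\noindent{\bf Carrier and gate.}
Their pre-activations are $t$ and $\kappa_{\ell,0}-t$, both read from the previous carrier. The post-activation $\gamma_\ell$ of the gate is positive on $X_1\cup\dots\cup X_\ell$ and zero on $Z_\ell$.

\medskip\noindent{\bf Chains.}
Write $r=r_\ell$. For each output $\eta$ there is a chain of $r+1$ neurons. Let $\xi_i=\kappa_{\ell,(\eta-1)r+i}$ for $1\le i\le r$. Take sawtooth functions $u_0,\dots,u_r\in\spl_{\ell-1}$ with the following zeros.
\begin{itemize}
\item In a slab $I_{\ell-1,j}$ with $j<m_{\ell-1}$, the zero of $u_i$ for $i\ge1$ is the point of $X_{\ell,i}$. Along the direction of the slab, the zero of $u_0$ comes after the cluster, if there is one, and before the points of $X_\ell$.
\item In the last slab, the zeros are points $s_0,\dots,s_r$ of $Z_\ell\setminus t(X)$ such that $s_0<\xi_1<s_1<\dots<\xi_r<s_r$.
\end{itemize}
Since $u_{i-1}(\xi_i)>0>u_i(\xi_i)$, we can successively multiply $u_1,\dots,u_r$ by positive factors so that $u_{i-1}+u_i$ vanishes at $\xi_i$. The pre-activations of the chain are
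\begin{equation}\label{eq:chain}
\zeta_0=\lambda[u_0]-G_{\ell-1,\eta}-\Lambda\gamma_{\ell-1},\qquad
\zeta_i=\lambda[u_{i-1}+u_i]-\Lambda\gamma_{\ell-1}\quad(1\le i\le r).
\end{equation}
For $i\ge1$, the function $\zeta_i$ is a positive multiple of $t-\xi_i$ on $Z_\ell$. These neurons, over all $k$ chains, are the $m_\ell$ knot neurons of layer $\ell$. We set
\[
Q_{\ell,\eta}=\sum_{i=0}^r(-1)^i\,\ReLU(\zeta_i).
\]

\medskip\noindent{\bf Selectors (only for $\ell=2$).}
Let $B_j\in\spl_1$ be equal to $1$ at $\kappa_{1,j}$ and to $0$ at the other nodes. Write $j(c,\eta)=k(c-1)+\eta$ for $1\le c\le q$ and $1\le\eta\le k$. For $e\in\{0,1,2\}$, call the slabs $I_{1,kc}$ with $1\le c\le q$ and $c\equiv e\pmod 3$ the \emph{slabs of class $e$}. Let $h_e\in\spl_1$ be equal to $1$ at their endpoints and to $-\Lambda$ at all other nodes, and let
\[
g_{e,\eta}=\sum_{c\equiv e\ (\mathrm{mod}\ 3)}B_{j(c,\eta)-1}.
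\]
The $3(k+1)$ selectors have the pre-activations $[h_e]$ and $[h_e+g_{e,\eta}]$. We set
\[
G_{2,\eta}=Q_{2,\eta}+\sum_{e=0}^2\Big(\ReLU([h_e+g_{e,\eta}])-\ReLU([h_e])\Big).
\]

\medskip\noindent{\bf Accumulators (only for $\ell\ge3$).}
These $k$ neurons have the pre-activations $G_{\ell-1,\eta}+\Lambda$, and we set
\[
G_{\ell,\eta}=Q_{\ell,\eta}+\ReLU(G_{\ell-1,\eta}+\Lambda)-\Lambda .
\]

\medskip
Layer $\ell$ uses at most $2+k(r_\ell+1)+3(k+1)=kr_\ell+4k+5\le n_\ell$ neurons. Any remaining neuron gets zero incoming and outgoing weights, and bias $-1$.

\begin{lemma}\label{lem:zero}
For suitable constants, $\theta_0$ is regular and the following hold for $2\le\ell\le L-1$.
\begin{enumerate}[a)]
\item At a sample point in a slab of class $e$, all selectors of index $e$ are active. At any other sample point they are all inactive. Accumulators are active on all of $X$.
\item The chains of layer $\ell$ are inactive on $X_1\cup\dots\cup X_{\ell-1}$. On $X_{\ell,i}$, the active neurons of each chain are exactly those numbered $0,\dots,i$.
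\item $G_{\ell,\eta}=0$ on $X_1\cup\dots\cup X_\ell$.
\end{enumerate}
In particular $\bR_{\theta_0}(X)=0$.
\end{lemma}

\begin{proof}
{\bf a)} The endpoints of $I_{1,kc}$ have indices $kc$ and $kc+1$. The index $j(c',\eta)-1$ is at most $kc-1$ if $c'\le c$, and at least $kc+2$ if $c'\ge c+3$. Hence $g_{e,\eta}=0$ and $h_e=1$ on the slabs of class $e$.

The indices of two such slabs differ by at least three, so every other slab has an endpoint where $h_e=-\Lambda$. No sample point is at a node. For large $\Lambda$, both $h_e$ and $h_e+g_{e,\eta}$ are therefore negative at all sample points of the other slabs. In both cases the selectors contribute zero to $G_{2,\eta}$, so $G_{2,\eta}=Q_{2,\eta}$ on $X$.

The accumulators have positive pre-activations on $X$ for large $\Lambda$. For every $\ell\ge2$ we thus have
\begin{equation}\label{eq:acc}
G_{\ell,\eta}=G_{\ell-1,\eta}+Q_{\ell,\eta}\qquad\text{on }X.
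\end{equation}

{\bf b)} For $\ell=2$, each cluster comes before the zeros of all the $u_i$ in its slab, so every $\zeta_i$ is negative on $X_1$. For $\ell\ge3$, we have $\gamma_{\ell-1}>0$ on $X_1\cup\dots\cup X_{\ell-1}$, so every $\zeta_i$ is negative there for large $\Lambda$.

On $X_{\ell,i}$ we have $\gamma_{\ell-1}=0$ and
\[
u_0,\dots,u_{i-1}>0,\qquad u_i=0,\qquad u_{i+1},\dots,u_r<0 .
\]
Hence $\zeta_1,\dots,\zeta_i>0$ and $\zeta_{i+1},\dots,\zeta_r<0$. Moreover $\zeta_0>0$ for large $\lambda$.

{\bf c)} By b), the sum $Q_{\ell,\eta}$ vanishes on $X_1\cup\dots\cup X_{\ell-1}$. On $X_{\ell,i}$ it telescopes:
\[
Q_{\ell,\eta}=-G_{\ell-1,\eta}+\lambda\Big(u_0+\sum_{j=1}^i(-1)^j(u_{j-1}+u_j)\Big)=-G_{\ell-1,\eta}+(-1)^i\lambda u_i=-G_{\ell-1,\eta}.
\]
We conclude by \eqref{eq:acc} and induction on $\ell$.

For regularity, it only remains to consider the chains of layer $\ell$ at the sample points of $Z_\ell$. There $\zeta_i\ne0$ for $i\ge1$ because $\xi_i\notin t(X)$, and $\zeta_0\ne0$ for large $\lambda$ because $s_0\notin t(X)$. All conditions on $\lambda$ concern points where $\gamma_{\ell-1}=0$, so they do not involve the constant $\Lambda$ of layer $\ell$.
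\end{proof}

\subsection{Surjectivity of the Jacobian}

Near $\theta_0$ the network coincides on $X$ with its frozen version, whose pattern is described by Lemma~\ref{lem:zero}.

\begin{lemma}\label{lem:onto}
For each $1\le\ell\le L-1$, the range of $\bJ_{\theta_0}$ contains vectors that vanish on $X_1\cup\dots\cup X_{\ell-1}$ and take arbitrary prescribed values in $\RR^k$ on $X_\ell$. Consequently $\bJ_{\theta_0}$ is onto.
\end{lemma}

\begin{proof}
Let $\ell\ge2$. On $X_1\cup\dots\cup X_\ell$, the chains of all later layers are inactive and their accumulators are active. If we slightly perturb the parameters of layers $1,\dots,\ell$ only, output $\eta$ on these points therefore still equals the combination $G_{\ell,\eta}$ of the perturbed post-activations.

{\bf The case $\ell\ge2$.} Fix $\eta$, an index $1\le i\le r_\ell$ and a function $u\in\spl_{\ell-1}$. In the chain of output $\eta$, move the parameters in the direction that adds $[u]$ to both $\zeta_i$ and $\zeta_{i+1}$, or to $\zeta_i$ alone if $i=r_\ell$. Let $a_i,a_{i+1}$ be the activations of these two neurons, with $a_{r_\ell+1}=0$. On $X_1\cup\dots\cup X_\ell$ the other outputs do not move, and output $\eta$ has derivative
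\[
(-1)^i\,(a_i-a_{i+1})\,[u].
\]
By Lemma~\ref{lem:zero}-b), this equals $(-1)^iu$ on $X_{\ell,i}$ and zero on the rest of $X_1\cup\dots\cup X_\ell$. The set $X_{\ell,i}$ has at most one point per slab, so the values of $u$ on it are arbitrary by Lemma~\ref{lem:saw}-a). Summing over $i$ and $\eta$ proves the claim.

{\bf The case $\ell=1$.} Fix $c$ and $\eta$, and move in the direction that adds an affine function $\psi(x)$ to the pre-activation of the knot neuron $j(c,\eta)$ of the first layer. Since $k(c-1)<j(c,\eta)\le kc$, this neuron is inactive on $K_1,\dots,K_{c-1}$ and active on $K_c$. The derivative thus vanishes on the earlier clusters.

On $K_c$ the chains are inactive, and the only active selectors are those of index $e\equiv c\pmod3$. There, output $\eta'$ of the frozen network is the combination $[h_e+g_{e,\eta'}]-[h_e]=[g_{e,\eta'}]$ of the first-layer post-activations. Its derivative is $M_{\eta'\eta}\,\psi$, where $M_{\eta'\eta}$ is the change of slope of $g_{e,\eta'}$ at the node of index $j(c,\eta)$.

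The function $B_{j-1}$ changes slope at the node of index $j$, and otherwise at most at those of indices $j-2$ and $j-1$. The terms of $g_{e,\eta'}$ with $c'\le c-3$ therefore change slope only at indices at most $k(c-3)$. Those with $c'\ge c+3$ change slope only at indices at least $kc+1$. So only $B_{j(c,\eta')-1}$ contributes to $M_{\eta'\eta}$. It follows that $M_{\eta'\eta}=0$ for $\eta>\eta'$ and $M_{\eta\eta}\ne0$, so that the $k\times k$ matrix $M$ is invertible.

The cluster $K_c$ is affinely independent, so $\psi$ can take arbitrary values on it. The $k$ neurons $j(c,1),\dots,j(c,k)$ thus produce arbitrary values on $K_c$, and zero on the earlier clusters. Treating $c=1,\dots,q$ in this order gives arbitrary values on $X_1$.

Finally, treating $\ell=1,\dots,L-1$ in this order gives arbitrary values on $X$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:all}}

By Lemmas~\ref{lem:zero} and~\ref{lem:onto}, the map $\theta\mapsto\bR_\theta(X)$ is a submersion at $\theta_0$ and sends $\theta_0$ to $0$. Hence $\labels(X)$ contains a neighborhood of $0$. Multiplying $W_L$ and $b_L$ by a scalar multiplies the output by that scalar, so $\labels(X)=\RR^{k\times N}$. \qed

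\appendix

\section{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}

{\bf a)} Multiply the incoming weights and the bias of a hidden neuron by $\rho>0$, and divide its outgoing weights by $\rho$. No path value changes \cite{sg}. Differentiating at $\rho=1$ gives one vector in the kernel of $\dd\rmap(\theta)$ for each hidden neuron. If no hidden bias vanishes, these $H$ vectors are independent, as their bias coordinates show. Thus $\rank\dd\rmap(\theta)\le D$ on a dense set of parameters, and hence everywhere.

By \eqref{eq:frozen}, the set $\labels(X)$ is contained in the union of the images of the finitely many polynomial maps $\bC_A\rmap$. The image of a polynomial map on $\RR^P$ is a semialgebraic set whose dimension is the maximal rank of its differential \cite{bcr}. So $\dim\labels(X)\le D$. The bound $kN$ is the ambient dimension.

{\bf b)} All parameters in some neighborhood of $\theta_0$ are regular and have pattern $A$. In this neighborhood $\bJ_\theta=\bC_A\,\dd\rmap(\theta)$. Take a largest nonzero minor of $\bC_A\,\dd\rmap(\theta_*)$. As a function of the parameter, this minor is a nonzero polynomial, so it cannot vanish on the whole neighborhood. \qed

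\section{Proof of Corollaries~\ref{cor:cap} and~\ref{cor:neurons}}\label{app:count}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
The upper bounds follow from Lemma~\ref{lem:decouple}-a). For the lower bounds let $s=5k+4\le9k$. We have $kq\ge n_1-k$ and $0\le n_\ell-m_\ell\le s$ for every hidden layer. Hence $n_{\ell-1}n_\ell-m_{\ell-1}m_\ell\le s(n_{\ell-1}+n_\ell)$ for $2\le\ell\le L-1$. Using \eqref{eq:counts}, \eqref{eq:Nstar} and $kn_{L-1}+k\le sn_{L-1}$, we get
\[
D-kN_*\le dk+s\sum_{\ell=2}^{L-1}(n_{\ell-1}+n_\ell)+sn_{L-1}\le dk+2sH\le k(d+18H).
\]
Since $\capa\ge N_*$ by Theorem~\ref{th:all}, this is the first claim. It implies $k\cdot\capa\ge P-19k(H+d)$.

If all hidden widths are at least $w$, then $P\ge w(d+H-n_{L-1})$. As $L\ge3$, we also have $P\ge n_{L-2}n_{L-1}\ge wn_{L-1}$. So $H+d\le2P/w$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neurons}]
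Observe that $h$ is the minimum of $kN/b+b-d$ over real $b\ge d$.

{\bf Lower bound.} Consider any architecture with $\labels(X)=\RR^{k\times N}$. Let $H_{\mathrm o}$ and $H_{\mathrm e}$ be the total widths of its odd and even hidden layers. Consecutive layers have opposite parities, so Lemma~\ref{lem:decouple}-a) gives
\[
kN\le D\le H_{\mathrm o}(d+H_{\mathrm e})+k(n_{L-1}+1)\le(H_{\mathrm o}+k)(d+H_{\mathrm e}+k).
\]
With $b=d+H_{\mathrm e}+k$ we obtain $H=H_{\mathrm o}+H_{\mathrm e}\ge kN/b+b-d-2k\ge h-2k$.

{\bf Upper bound.} Let $r\ge0$ be the least integer such that $b:=d+1+kr\ge\sqrt{kN}$, and let $q=\lceil N/b\rceil$. The architecture $(d,\,kq+1,\,kr+4k+5,\,k)$ has $N_*=qb\ge N$, so it fits all labels by Theorem~\ref{th:all}. Its number of hidden neurons is
\[
H=kq+b-d+4k+5\le kN/b+b-d+5k+5 .
\]
If $d\ge\sqrt{kN}$, then $b=d+1$ and $H\le h+5k+6\le h+6k+5$. Otherwise $\sqrt{kN}\le b\le\sqrt{kN}+k$, and again $H\le h+6k+5$.
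\end{proof}

\end{document}
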